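# A SHORT PROOF OF CONSISTENCY ROBUSTNESS VIA SIGNED MARGINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distribution-Specific Indistinguishability (DiSI) limits the influence of adversarial training data without adding noise. Its main theorem states that threshold majority vote returns the same value on a clean sample and on a contaminated one, up to an explicit failure probability. A companion theorem treats the threshold maximal-gap cut. We give shorter proofs of both. The idea is to compare every histogram with the *expected* histogram through one number, the signed margin of the population winner. This removes the need to recover the order of the two leading bins, and it replaces the separate stability analyses of the two operators by one elementary lemma. Hoeffding's inequality is the only external result used. The hypotheses are unchanged and the bounds are stronger. In particular, the majority-vote bound now decays exponentially even when the leading probabilities are tied.

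## 1 INTRODUCTION

A model that never saw a poisoned or sensitive record is a natural standard against which to judge a model that did. Anonymous (2027), henceforth *the DiSI paper*, proposes to make the two models equal with high probability. Each data source casts a quantized vote on each gradient coordinate, and an operator either returns a consensus value or abstains. An analysis of such an operator has to handle three effects.

**(i) Sampling.** The benign votes are random, so their ranking of the bins may differ from the population ranking.

**(ii) Contamination.** The adversary chooses its votes after seeing the benign ones.

**(iii) Abstention.** The clean and contaminated runs must agree on whether to answer, as well as on the answer.

### 1.1 The Consistency Guarantee

Suppose that $n_0$ benign votes are drawn i.i.d. from masses $p_1\ge\dots\ge p_m$ and that an adversary adds at most $c$ votes. Threshold majority vote returns the most frequent bin if it leads by at least $\tau$, and abstains otherwise. The main result of the DiSI paper, its Theorem 3.2, states that if $\beta>0$ and $|\tau-n_0(p_1-p_2)|\ge\beta n_0+c$, then the clean and contaminated outputs differ with probability at most

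$$
2e^{-\beta^2n_0/2}+(m-2)e^{-(p_2-p_3)^2n_0/2}+e^{-(p_1-p_2)^2n_0/2}. \tag{1}
$$

The middle term is absent when $m=2$. Its Theorem 3.3 gives the bound $2me^{-\beta^2n_0/2}$ for the maximal-gap cut under a similar condition, recalled in Section 3.2.

### 1.2 Ranking-based Consistency Control

The original proof of (1) first confines disagreement to a band of values of the clean top-two gap. An ordering lemma then shows that the two most frequent bins are likely to be the two most probable ones, in the right order. On that event the gap is a difference of two fixed counts, and Hoeffding's inequality applies. The maximal-gap cut needs a second band and a lemma comparing the cuts of two sorted histograms.

**Limitation of Ranking:** The operator's output does not depend on which bin comes second. When it abstains, the output does not depend on which bin comes first either. The ordering lemma determines both, and its failure probability supplies the last two terms of (1). As a result, (1) exceeds one whenever $p_1=p_2$ or $p_2=p_3$.

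### 1.3 Our Contributions

i) **One Deterministic Lemma**: Section 2 shows that a signed margin controls both answering and abstaining.

ii) **Both Operator Theorems at Full Strength**: Section 3 derives the two guarantees from this lemma, with smaller failure probabilities and no ordering lemma. Complete proofs are in Appendix B.

iii) **An Explicit Common Output**: The proofs identify the value on which the two runs agree. Since this value is not random, the guarantee extends to training that reuses its data (Section 3.3).

The ingredients are classical. The signed margin is the voting margin of Schapire et al. (1998). Applying Hoeffding's inequality to the winner's lead over each rival is the standard analysis of plain majority vote (Cordero-Encinar & Duncan, 2025; Wang et al., 2026). Our observation is that the same statistic also settles abstention, and so can carry the whole proof. Appendix A gives a detailed comparison.

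## 2 THEORETICAL FOUNDATION OF THE MARGIN ARGUMENT

### 2.1 Vote Model

**Definition 2.1** (Contaminated Histogram)**.** There are $m\ge2$ bins with values $b_1,\dots,b_m$, labelled so that their masses satisfy $p_1\ge\dots\ge p_m$. The reference $\mathsf R$ consists of $n_0\ge1$ independent votes with this law. Its histogram is $\tilde N$, with mean $\mu=n_0p$. A multiset $\mathsf A$ of at most $c$ further votes is *admissible*, and $N$ denotes the histogram of $\mathsf R\cup\mathsf A$. Thus

$$
0\le N_l-\tilde N_l\le c\qquad\text{for all }l. \tag{2}
$$

This is the model of the DiSI paper, where $n_0=(1-\eta)n$ and $c=\eta n$. The empty multiset is admissible, so a statement about all admissible $\mathsf A$ includes the clean histogram.

### 2.2 Margin Control

Fix $\tau\ge0$. For $x\in\mathbb R^m$, write $x_{(1)}\ge\dots\ge x_{(m)}$ for its sorted coordinates. The *threshold selector* is

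$$
S_\tau(x)=\begin{cases}\arg\max_l x_l&\text{if }x_{(1)}-x_{(2)}\ge\tau,\\ \perp&\text{otherwise,}\end{cases}
$$

with any fixed rule for ties. The *signed margin* of an index $k$ is

$$
M_k(x)=\min_{l\ne k}\,(x_k-x_l).
$$

If all coordinates of $x-y$ lie in one interval of length $h$, then each difference $x_k-x_l$ is within $h$ of $y_k-y_l$. Taking minima gives

$$
|M_k(x)-M_k(y)|\le h. \tag{3}
$$

**Lemma 2.2** (Margin Control)**.** *Let $x,y\in\mathbb R^m$, let $y_k$ be a largest coordinate of $y$, and suppose that*

$$
|M_k(x)-M_k(y)|<|\tau-M_k(y)|.
$$

*Then $S_\tau(x)=S_\tau(y)$. The common value is $k$ if $\tau<M_k(y)$, and $\perp$ if $\tau>M_k(y)$.*

The reason is that a margin above $\tau$ makes $k$ win, while a margin of absolute value below $\tau$ leaves no index with a lead of $\tau$ (proof in Appendix B.1).

## 3 CONSISTENCY ROBUSTNESS VIA SIGNED MARGINS

**Intuition and roadmap.** Section 3.1 expresses both operators through $S_\tau$. Section 3.2 applies Lemma 2.2 with the population value in the role of $y$. For majority vote, the margin $M_1(\tilde N)$ is a minimum of $m-1$ sums of independent terms. One of these sums bounds its upper tail, and a union bound handles its lower tail. Section 3.3 passes to a training run.

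### 3.1 Two Operators and One Selector

**Threshold majority vote.** The operator $\Phi_{\rm TMV}(x)$ returns $b_k$ if $S_\tau(x)=k$, and abstains if $S_\tau(x)=\perp$.

**Threshold maximal-gap cut.** Define the gap vector $Q(x)\in\mathbb R^m$ by

$$
Q_l(x)=x_{(l)}-x_{(l+1)}\quad(l<m),\qquad Q_m(x)=0.
$$

If $S_\tau(Q(x))=k$, then $\Phi_{\rm TMGC}(x)$ returns the average value of the $k$ bins with the largest counts. If $S_\tau(Q(x))=\perp$, it abstains. Ties are never resolved in favour of the dummy index $m$.

These are Algorithms 2 and 3 of the DiSI paper. For $m\ge3$, the dummy zero does not change the two largest gap values. For $m=2$, it implements that paper's convention that the second-largest gap is zero. Both operators are defined on real vectors, and in particular on $\mu$.

### 3.2 Inconsistency Rates

**Theorem 3.1** (Consistency robustness of $\Phi_{\rm TMV}$)**.** *Let $g=n_0(p_1-p_2)$ and $\beta>0$, and suppose that $|\tau-g|\ge\beta n_0+c$. Outside an event of probability at most*

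$$
\Delta_{\rm TMV}=2e^{-\beta^2n_0/2}+\sum_{l=3}^m e^{-(\beta+p_2-p_l)^2n_0/2}, \tag{4}
$$

*every admissible $\mathsf A$ satisfies $\Phi_{\rm TMV}(N)=\Phi_{\rm TMV}(\tilde N)=\Phi_{\rm TMV}(\mu)$.*

Since $\beta+p_2-p_l>p_2-p_3\ge0$ for $l\ge3$, the bound (4) is at most the sum of the first two terms of (1). Theorem 3.1 therefore implies Theorem 3.2 of the DiSI paper.

Moreover, $\Delta_{\rm TMV}\le me^{-\beta^2n_0/2}$ whether or not there are ties. For example, take $p=(0.6,0.2,0.2)$, $n_0=900$, $c=100$, $\tau=80$ and $\beta=0.2$. Then (1) exceeds one, whereas (4) equals $3e^{-18}<5\cdot10^{-8}$.

**Theorem 3.2** (Consistency robustness of $\Phi_{\rm TMGC}$)**.** *Let $k<m$ maximize $p_k-p_{k+1}$, and let $\mathcal G=M_k(Q(\mu))$ be the difference between the two largest gaps of $\mu$. Let $\beta>0$, and suppose that $|\tau-\mathcal G|>4\beta n_0+2c$. Outside an event of probability at most*

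$$
\Delta_{\rm TMGC}=2me^{-2\beta^2n_0},
$$

*every admissible $\mathsf A$ satisfies $\Phi_{\rm TMGC}(N)=\Phi_{\rm TMGC}(\tilde N)=\Phi_{\rm TMGC}(\mu)$.*

This has the hypothesis of Theorem 3.3 of the DiSI paper and a smaller failure probability. The two theorems are proved in Appendices B.2 and B.3. The same proofs give that paper's extensions to replaced votes and heterogeneous sources, and its bound on the update rate (Appendix B.4).

### 3.3 From One Histogram to a Training Run

Let the $n_0$ benign sources be drawn i.i.d. once, before training. At a model $w\in\mathbb R^d$, each source votes on coordinate $j$ with its clipped and quantized partial derivative. Write $\mu(w,j)$ for the expected histogram of these votes. Fix an operator $\Phi$, its parameters, a step size $\gamma$ and an initial model $w^{(0)}$ in advance.

A training step subtracts $\gamma\Phi(N)$ from each coordinate, where $N$ is that coordinate's current histogram and $\perp$ counts as zero. Define the nonrandom *population trajectory* by

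$$
\bar w^{(0)}=w^{(0)},\qquad \bar w^{(t)}[j]=\bar w^{(t-1)}[j]-\gamma\,\Phi\big(\mu(\bar w^{(t-1)},j)\big).
$$

**Proposition 3.3** (Population trajectory)**.** *Suppose that, for all $t\le T$ and $j\le d$, the vote law at $(\bar w^{(t-1)},j)$ satisfies the hypothesis of the theorem for $\Phi$, with failure bound $\Delta_{t,j}$. Then, with probability at least $1-\sum_{t,j}\Delta_{t,j}$, every run with at most $c$ added votes per histogram satisfies $w^{(t)}=\bar w^{(t)}$ for all $t\le T$. In particular, the clean and contaminated models coincide.*

Proposition 3.4 of the DiSI paper assumes local bounds conditional on the training history. Here the hypothesis concerns one deterministic path, and the same data may be used at every step (proof in Appendix B.5).

## 4 LIMITATIONS AND FUTURE WORK

The original proofs are already elementary. Our simplification removes intermediate steps and uses the same concentration inequality. The threshold must still be separated from an unknown population quantity, and the bounds remain uninformative for a full training run with ten sources. We do not revisit the DiSI paper's separate results on parameter certification and convergence. It would be interesting to know whether the sum in (4) can be dropped altogether.

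## REFERENCES

Anonymous. Noise-free provable trustworthy machine learning via distribution-specific indistinguishability. Submission to *ICLR*, 2027.

P. Cordero-Encinar and A. B. Duncan. Certified self-consistency: Statistical guarantees and test-time training for reliable reasoning in LLMs. *arXiv:2510.17472*, 2025.

Palash Dey and Y. Narahari. Estimating the margin of victory of an election using sampling. In *IJCAI*, 2015. arXiv:1505.00566.

Cynthia Dwork and Jing Lei. Differential privacy and robust statistics. In *STOC*, 2009.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Russell Impagliazzo, Rex Lei, Toniann Pitassi, and Jessica Sorrell. Reproducibility in learning. In *STOC*, 2022. arXiv:2201.08430.

Alexander Levine and Soheil Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. In *ICLR*, 2021.

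Robert E. Schapire, Yoav Freund, Peter Bartlett, and Wee Sun Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *The Annals of Statistics*, 26(5):1651–1686, 1998.

Haoyu Wang, Ru Wang, Yuanyuan Wang, Jiaxian Guo, and Mingming Gong. On the reliability of majority-vote pseudo-labels in test-time reinforcement learning. *arXiv:2611.09872*, 2026.

Yuqing Zhu and Yu-Xiang Wang. Adaptive private-K-selection with adaptive K and application to multi-label PATE. In *AISTATS*, 2022. arXiv:2203.16100.

## A Additional Related Work and Comparison

### A.1 Comparison with the Original Proofs

Table 1 lists the steps of the two treatments.

Table 1: Steps in the proofs of the two operator theorems. Numbers in the middle column refer to the DiSI paper.

| Step | DiSI paper | This paper |
|---|---|---|
| Stability of the threshold decision | One band per operator, (3) and (22) | Lemma 2.2 for both |
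| Identity and order of the top two bins | Lemma E.1 | Not needed |
| Concentration for majority vote | Gap bound combined with the ordering event | Two tails of one minimum |
| Perturbation of the gap vector | Two comparisons, (21) and (24) | One comparison, with $\mu$ |
| Position of the cut and the bins above it | Lemma 3.1, by contradiction | Lemma 2.2 and one inequality |

The concentration step for the maximal-gap cut is the same as in the DiSI paper. Our better exponent there comes only from using the range $[0,1]$ of an indicator in Hoeffding's inequality.

### A.2 Additional Related Works

The closest short argument is the mode-recovery bound $\sum_{l\ge2}e^{-(p_1-p_l)^2n_0/2}$; see Cordero-Encinar & Duncan (2025) and Lemma 1 of Wang et al. (2026). It concerns $\tau=c=0$ with a unique mode, and does not treat abstention. Our lower-tail estimate is that argument with a shifted threshold.

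Dey & Narahari (2015) estimate a top-two gap by estimating every count. With Hoeffding's inequality, this route gives $2me^{-\beta^2n_0/2}$ for threshold majority vote. Their refinement for plurality avoids the factor $m$ but has a smaller exponent. Neither bound implies (1), which is close to $2e^{-\beta^2n_0/2}$ when the leading masses are well separated.

Answering only when an output is stable goes back at least to propose-test-release (Dwork & Lei, 2009). Levine & Feizi (2021) use vote gaps to certify against poisoning, and Zhu & Wang (2022) release the unordered set of bins above a privately selected largest gap. The idea behind Proposition 3.3, that a canonical output permits adaptive reuse of a sample, is familiar from replicable learning (Impagliazzo et al., 2022).

## B PROOFS

We use one external result.

**Hoeffding's inequality** (Hoeffding, 1963, Theorem 2). If $Y$ is a sum of $n_0$ independent random variables, each taking values in an interval of length $L$, then for $s>0$ each of $\Pr(Y-\mathbb EY\ge sn_0)$ and $\Pr(Y-\mathbb EY\le-sn_0)$ is at most $e^{-2s^2n_0/L^2}$.

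### B.1 Proof of Lemma 2.2

Put $z=M_k(y)\ge0$. The hypothesis excludes $\tau=z$.

If $\tau<z$, then $M_k(x)>z-(z-\tau)=\tau\ge0$. So $x_k$ exceeds every other coordinate by more than $\tau$, and $S_\tau(x)=k$.

If $\tau>z$, then $|M_k(x)|<z+(\tau-z)=\tau$. We always have

$$
x_{(1)}-x_{(2)}\le|M_k(x)|.
$$

Indeed, equality holds if $x_k$ is largest. Otherwise $x_k\le x_{(2)}$ and $|M_k(x)|=x_{(1)}-x_k$. Hence $S_\tau(x)=\perp$.

In both cases the same conclusion holds for $x=y$, which also satisfies the hypothesis. □

### B.2 Proof of Theorem 3.1

For $l\ge2$, the difference $D_l=\tilde N_1-\tilde N_l$ is a sum of $n_0$ independent variables in $[-1,1]$, with mean $g+(p_2-p_l)n_0$. Since $M_1(\tilde N)=\min_{l\ge2}D_l$, Hoeffding's inequality gives

$$
\Pr\big(M_1(\tilde N)\ge g+\beta n_0\big)\le\Pr(D_2\ge g+\beta n_0)\le e^{-\beta^2n_0/2}, \tag{5}
$$

$$
\Pr\big(M_1(\tilde N)\le g-\beta n_0\big)\le\sum_{l=2}^m\Pr(D_l\le g-\beta n_0)\le\sum_{l=2}^m e^{-(\beta+p_2-p_l)^2n_0/2}. \tag{6}
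$$

The right-hand sides add up to $\Delta_{\rm TMV}$. Outside these two events, (2) and (3) show that every admissible $\mathsf A$ satisfies

$$
|M_1(N)-g|<\beta n_0+c\le|\tau-g|.
$$

As $g=M_1(\mu)$, Lemma 2.2 gives $S_\tau(N)=S_\tau(\mu)$. The choice $\mathsf A=\emptyset$ covers $\tilde N$. □

### B.3 Proof of Theorem 3.2

By Hoeffding's inequality with $L=1$, we have $|\tilde N_l-\mu_l|\le\beta n_0$ for all $l$, except with probability at most $2me^{-2\beta^2n_0}$. Assume these inequalities and take any admissible $\mathsf A$, possibly empty.

By (2), every $N_l-\mu_l$ lies in $I=[-\beta n_0,\beta n_0+c]$, an interval of length $h=2\beta n_0+c$. Order statistics are monotone in each coordinate and commute with adding a common constant, so every $N_{(l)}-\mu_{(l)}$ also lies in $I$. All coordinates of $Q(N)-Q(\mu)$ therefore lie in $[-h,h]$, and (3) gives

$$
|M_k(Q(N))-\mathcal G|\le2h<|\tau-\mathcal G|.
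$$

Apply Lemma 2.2 to $Q(N)$ and $Q(\mu)$. If $\tau>\mathcal G$, the operator abstains on both $N$ and $\mu$. If $\tau<\mathcal G$, it cuts both at $k$. In that case $\mu_k-\mu_{k+1}\ge\mathcal G>\tau+2h\ge h$, so

$$
N_i-N_l\ge\mu_i-\mu_l-h>0\qquad\text{whenever }i\le k<l.
$$

The $k$ leading bins are thus $b_1,\dots,b_k$ for both vectors, and the two averages agree. □

### B.4 Proofs of the Extensions

**Replacement.** If up to $c$ of the $n_0$ votes are replaced, the interval $[0,c]$ in (2) becomes $[-c,c]$. Its length doubles, so both proofs apply with $2c$ in place of $c$ in the hypotheses.

**Heterogeneous sources.** Hoeffding's inequality does not require identical laws. Both proofs therefore hold for independent votes, with $p$ their average law.

**Non-vacuity.** Suppose that $g-\tau\ge\beta n_0+c$. Outside the event in (6) alone, $M_1(N)>g-\beta n_0-c\ge\tau$. So $\Phi_{\rm TMV}$ returns $b_1$ for every admissible $\mathsf A$, except with probability at most $\Delta_{\rm TMV}-e^{-\beta^2n_0/2}$. This implies Proposition E.2 of the DiSI paper. □

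### B.5 Proof of Proposition 3.3

Each $\bar w^{(t-1)}$ is nonrandom, so the benign votes on coordinate $j$ at that model are i.i.d. Apply the theorem for $\Phi$ to each of these $dT$ histograms. By a union bound, all its conclusions hold together with probability at least $1-\sum_{t,j}\Delta_{t,j}$.

On this event, a run at $\bar w^{(t-1)}$ moves to $\bar w^{(t)}$ at step $t$, whichever admissible votes are added. Every run starts at $\bar w^{(0)}$, so induction on $t$ finishes the proof. □
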